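# Oracle-Efficient Robust Learning against Imperfect Attackers Is as Hard as Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples are needed to learn a predictor that withstands a fixed black-box attack. When the perturbation set is known, or the attack is perfect, a number of examples linear in the VC dimension suffices. We show that this fails for imperfect attacks. On some classes of Littlestone dimension $L$ and VC dimension $O(\log L)$, every learner with a given polynomial budget of attack calls needs $\Omega(L/\varepsilon)$ examples, which matches online-to-batch conversion. The attacker is deterministic, has no memory, and on every predictor succeeds at least a quarter as often as a perfect attacker. Up to a logarithmic factor, the bound also holds for decision stumps, and for every class once enough irrelevant features are added. The proof uses a fingerprinting code that forces the learner's predictors to record which training examples were used.

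## 1 Introduction

Adversarial training calls an attack on the training examples and updates the predictor on the perturbations it finds (Madry et al., 2018). The hope is that the same attack will then fail on new examples. Often it does not, and the gap between training and test error is much larger than in ordinary learning (Schmidt et al., 2018; Rice et al., 2020).

Distribution-free theory has recently found no statistical price for robustness. If the perturbation set $\mathcal U$ is known, a class of VC dimension $d$ is robustly learnable from $O(d/\varepsilon)$ examples (Montasser, 2026; Hanneke and Shaeiri, 2026). The same holds for classes of finite Littlestone dimension when $\mathcal U$ is accessed through a *perfect* attack, one that finds a misclassified perturbation whenever there is one (Montasser, 2026).

The attacks used in training are heuristics. Montasser, Hanneke, and Srebro (2021) therefore introduced a model in which the learner calls an arbitrary stationary attacker and is tested against that same attacker. They obtained a sample complexity of $\tilde O(L/\varepsilon)$, where $L$ is the Littlestone dimension. They asked whether this can be improved, ideally to a function of the VC dimension.

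> **Main Question:** Can an arbitrary attack be turned into a defense with few attack calls and with the sample complexity of ordinary learning?

We prove that it cannot. Unless the number of calls is exponential in the VC dimension, order $L/\varepsilon$ examples are necessary in the worst case, even when $L$ is exponentially larger than $d$. Table 1 summarizes the results.

| Attacker | Class | Sample complexity | Oracle complexity | |
|---|---|---|---|---|
| Perfect | any | $O(d)$ | $\mathrm{poly}(d,d^*)\,L$ | Montasser (2026) |
| Perfect | prefix stumps | $O(d^2)$ | $O(d^2L)$ | Theorem 8 |
| Imperfect | any | $O(L)$ | $O(L\log L)$ | Online-to-batch (Theorem 6) |
| **Imperfect** | **prefix stumps** | $\Omega(L)$ | at most $2^{cd}$ | **Theorem 1** |
| Imperfect | prefix stumps | $O(d)$ | $2^{O(d)}$ | Theorem 7 |

*Table 1: Realizable bounds at constant accuracy and confidence. Here $d^*$ is the dual VC dimension and $c>0$ is a constant. Prefix stumps are defined in Section 2, and are taken in the range $d/c\le L\le 2^{cd}$.*

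**The attacker has no memory.** An attacker that remembered its calls could simply decline to attack the examples it saw in training. A stationary attacker sees only the current predictor and one example. It therefore seems unable to tell training examples from test examples. Our construction makes the predictor serve as its memory. Whatever the learner does, a predictor that has absorbed $t$ rounds of attacks identifies $t$ distinct training examples. The attacker stays silent on those examples, and the learner eventually has none left.

**The attacker is strong.** For every predictor, the error our attacker induces is within a factor of four of the true robust risk. So an attack can measure robustness well and still be much less useful for training than a perfect attack. On the same class, a perfect attack allows both few examples and few calls.

**Related Work.** Montasser et al. (2019) proved that VC classes are robustly learnable when $\mathcal U$ is known. The lower bounds of Montasser et al. (2021) concern the number of oracle calls or successful attacks, and they hold even with unlimited data. So does the $\Omega(d^*)$ bound of Montasser (2026), in which the class is accessed through a robust ERM oracle. In our setting the class is known, and $\tilde O(L/\varepsilon)$ calls suffice once there are enough examples. Schmidt et al. (2018) separate robust from ordinary sample complexity for specific families of distributions, within the limits set by the VC dimension.

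Stemmer and Tsfadia (2026) show that private learning can require $\Omega(L)$ examples at VC dimension two. Our learners need not be private, so that result does not apply here.

Our proof builds on traitor tracing and fingerprinting codes (Chor et al., 1994; Boneh and Shaw, 1998; Tardos, 2008), and on their use in privacy (Bun et al., 2014; Dwork et al., 2015). The idea of tracing and then excluding sample points is due to Hardt and Ullman (2014) and Steinke and Ullman (2015), whose adversary keeps its own record of the traced points. In stochastic convex optimization, Attias et al. (2024) trace training points from the output, and Schliserman et al. (2025) encode the sample in the iterates of gradient methods. Mahloujifar and Mahmoody (2019) use martingale increments to construct Hamming attacks. What we add is a code with nested stages that can be traced from an arbitrary Boolean predictor, together with a memoryless attacker built on it.

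## 2 Preliminaries

Let $\mathcal X$ be an instance space and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a class. We write $\mathrm{vc}(\mathcal H)$ for its VC dimension. Its Littlestone dimension $\mathrm{lit}(\mathcal H)$ is the largest depth of a complete binary tree, with instances at the internal nodes and labels $-1,+1$ on the left and right edges, in which every path is realized by some $h\in\mathcal H$. There is an online learner that makes at most $\mathrm{lit}(\mathcal H)\le\log_2|\mathcal H|$ mistakes on realizable sequences and changes its predictor only after a mistake (Littlestone, 1988).

A perturbation set assigns to each $x$ a set $\mathcal U(x)\ni x$. The robust risk of a predictor $f$ on a distribution $\mathcal D$ is
$$\mathrm R_{\mathcal U}(f)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):f(z)\ne y\big].$$

**Definition 1 (Attackers).** An attacker is a possibly randomized map $\mathbb A$ that sends a predictor $f$ and an example $(x,y)$ to a point of $\mathcal U(x)$. It keeps no state between calls. The error of $f$ against it is
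$$\mathrm{err}_{\mathbb A}(f)=\Pr_{(x,y)\sim\mathcal D}\big[f(\mathbb A(f,(x,y)))\neq y\big]\le \mathrm R_{\mathcal U}(f).$$
The attacker is *perfect* if it is deterministic and returns a misclassified perturbation whenever one exists. It is *$4$-approximate* on $\mathcal D$ if $\mathrm{err}_{\mathbb A}(f)\ge \mathrm R_{\mathcal U}(f)/4$ for every predictor $f$.

**Definition 2 (Learners).** A problem $(\mathcal U,\mathbb A,\mathcal D)$ is *realizable* if $\mathrm R_{\mathcal U}(h^*)=0$ for some $h^*\in\mathcal H$. An *$(m,T)$-learner* knows $\mathcal H$, receives $S\sim\mathcal D^m$, makes at most $T$ adaptive calls to $\mathbb A$, and outputs a predictor $\hat f$. We write $m_T(\varepsilon;\mathcal H)$ for the least $m$ such that some $(m,T)$-learner achieves $\mathrm{err}_{\mathbb A}(\hat f)\le\varepsilon$ with probability at least $1/2$ on every realizable problem.

Learners may be randomized, improper and computationally unbounded. They may call the attacker on arbitrary predictors, and on examples outside $S$.

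**Classes with irrelevant features.** For a class $\mathcal G$ on a domain $\mathcal W$, define a class on $\mathcal W^K$ by
$$\mathcal G^{[K]}=\{z\mapsto g(z_j): j\in[K],\ g\in\mathcal G\}.$$
Sauer's lemma gives $\mathrm{vc}(\mathcal G^{[K]})=O(\mathrm{vc}(\mathcal G)+\log K)$. If $\mathcal G$ has a nonconstant member, then also $\mathrm{vc}(\mathcal G^{[K]})\ge\lfloor\log_2K\rfloor$. Weighted Majority over $K$ online learners gives $\mathrm{lit}(\mathcal G^{[K]})=O(\mathrm{lit}(\mathcal G)+\log K)$ (Littlestone and Warmuth, 1994).

If $\mathcal G$ consists of $2^b$ distinct thresholds on a line, then $\mathcal G^{[K]}$ is the class of *$b$-bit decision stumps*. We also use the class $\mathcal P_n=\{g_s:s\in\{0,1\}^n\}$ on $\{0,1\}^{\le n}\cup\{\bot\}$, where $g_s(w)=+1$ exactly when $w$ is a prefix of $s$, written $w\preceq s$. The symbol $\bot$ is a prefix of nothing. We call $\mathcal P_n^{[K]}$ the class of *prefix stumps*. Since $\mathrm{vc}(\mathcal P_n)=1$ and $\mathrm{lit}(\mathcal P_n)=n$, for $K\ge2$ we have
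$$\mathrm{vc}(\mathcal P_n^{[K]})=\Theta(\log K),\qquad n\le \mathrm{lit}(\mathcal P_n^{[K]})\le n+\log_2K. \tag{1}$$

## 3 Access to an Imperfect Attacker

**Summary of Results.** Section 3.1 states the lower bounds, and Section 3.2 describes the construction behind them. Section 3.3 shows that the sample bound is tight and that the restriction on the number of calls is needed for our class.

### 3.1 Lower bounds on sample complexity

**Theorem 1 (Main Result).** *There is a constant $c>0$ such that, for all integers $2\le L\le T\le 2^{cL}$, some class $\mathcal H$ of prefix stumps satisfies*
$$\mathrm{vc}(\mathcal H)=O(\log T),\qquad \mathrm{lit}(\mathcal H)\le L,$$
*and has the following property. For every $\varepsilon\in(0,1/4]$ and every $(m,T)$-learner with $m\le L/(80\varepsilon)$, there is a realizable problem, with a deterministic $4$-approximate attacker, on which $\mathrm{err}_{\mathbb A}(\hat f)>\varepsilon$ with probability at least $3/4$.*

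Taking $T=L^a$ for a sufficiently large constant $a$ gives an exponential separation from ordinary learning.

**Corollary 2.** *Fix $\varepsilon\le1/4$, and consider any learning rule that makes at most $2^{o(\mathrm{vc}(\mathcal H))}\mathrm{poly}(\mathrm{lit}(\mathcal H))$ calls on each class $\mathcal H$. For all large $L$, there is a class with $\mathrm{vc}(\mathcal H)=O(\log L)$ and $\mathrm{lit}(\mathcal H)\le L$ on which the rule needs $\Omega(L/\varepsilon)$ examples.*

The phenomenon is not special to prefixes. Adding irrelevant features raises the VC dimension of any class only by a constant factor and a logarithmic term. Yet it makes the Littlestone dimension a lower bound on sample complexity, up to a logarithmic factor.

**Theorem 3 (Every Class).** *There is a constant $C$ such that, for every class $\mathcal G$ with $2\le\mathrm{lit}(\mathcal G)\le T$, every $K\ge CT^{22}$ and every $\varepsilon\in(0,1/4]$,*
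$$m_T(\varepsilon;\mathcal G^{[K]})\ \ge\ \frac1{40\varepsilon}\left\lfloor\frac{\mathrm{lit}(\mathcal G)-2}{C\log_2 T}\right\rfloor .$$
*The bound holds even if the attacker is promised to be deterministic and $4$-approximate.*

Applying this to thresholds, with $T=\lfloor K^{1/23}\rfloor$, gives the following.

**Corollary 4 (Decision Stumps).** *There is a constant $C$ such that, if $K\ge C$ and $C\log K\le b\le K^{1/23}$, learning $b$-bit decision stumps on $K$ features with at most $K^{1/23}$ calls requires $\Omega(b/(\varepsilon\log K))$ examples. The VC dimension of this class is $\Theta(\log K)$.*

Any class that contains these stumps, such as decision trees or sparse halfspaces, inherits the lower bound.

### 3.2 The construction

We use only one property of the base class. It should have a long sequence of oppositely labeled pairs in which the earlier pairs do not reveal the orientation of the next.

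**Definition 3 (Trails).** An *$(n,\beta)$-trail* for $\mathcal G$ consists of fixed points $a_0,b_0$ and a finitely supported random tuple $(g,(a_1,b_1),\dots,(a_n,b_n))$, with $g\in\mathcal G$, such that:

1. $g(a_t)=+1$ and $g(b_t)=-1$ for all $0\le t\le n$.
2. For each $t\ge1$, the conditional laws of $a_t$ and of $b_t$, given the earlier pairs, are within total variation distance $\beta$.

**Theorem 5.** *There is a constant $C$ with the following property. Suppose that $\mathcal G$ has an $(n,\beta)$-trail, where $1\le n\le T$ and $\beta\le 1/(CT^5)$. Let $K\ge CT^{22}$ and $\varepsilon\in(0,1/4]$. For every $(m,T)$-learner for $\mathcal G^{[K]}$ with $m\le n/(40\varepsilon)$, there is a realizable problem, with a deterministic $4$-approximate attacker, on which $\mathrm{err}_{\mathbb A}(\hat f)>\varepsilon$ with probability at least $3/4$.*

The proof is in Appendices A and B, and Appendix C derives Theorems 1 and 3 from it. We outline the argument here.

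The informative examples carry one of $2n$ identities. A *tag* is a set $R$ of identities, and its *stage* is $|R|$. Many features are given independent trails, and one of them is the target feature. Each tag has a positive and a negative *test*. The tests of a stage-$t$ tag display the $t$-th pair of the trail in a random subset of the features. This subset is a fingerprint of the tag.

Say that a predictor *withstands* a tag if it labels both tests correctly and remains correct when a few features of the positive test are changed. Our main lemma concerns any predictor computed from the tests of at most $T$ tags. If it withstands a new tag of stage $t$, then it can be traced to one of those $T$ tags, of stage at least $t$. The reason is that such a predictor must rely on many features. It cannot rely on features whose $t$-th pair it has never seen, and the boundary between seen and unseen features reveals the fingerprints.

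Given $f$ and an example with identity $i$, the attacker finds the largest tag $R$ to which $f$ is traced. If $i\in R$, it does nothing. Otherwise it attacks with the tests of $R\cup\{i\}$. By induction, the learner only ever receives tags made of identities in its sample. For any other identity $i$, the tag $R\cup\{i\}$ is new, so the maximality of $R$ implies that $f$ does not withstand it.

### 3.3 Matching upper bounds

The next bound is the online-to-batch conversion of Littlestone (1989). It removes a logarithmic factor from the sample bound of Montasser et al. (2021).

**Theorem 6.** *Every class with $1\le\mathrm{lit}(\mathcal H)\le L$ can be learned to error $\varepsilon$ with probability $1-\delta$, on every realizable problem, with $O((L+\log(1/\delta))/\varepsilon)$ examples and $O(L\log(2L/\delta)/\varepsilon)$ calls.*

So once $T$ exceeds a constant times $L\log L/\varepsilon$, the class in Theorem 1 satisfies $m_T(\varepsilon;\mathcal H)=\Theta(L/\varepsilon)$. A learner that can afford to examine each feature separately does much better.

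**Theorem 7.** *The class $\mathcal P_n^{[K]}$ can be learned to error $\varepsilon$ with probability $1-\delta$, on every realizable problem, with $m=O(\log(2Kn/\delta)/\varepsilon)$ examples and $O(Knm)$ calls.*

For the class in Theorem 1, the sample complexity thus falls from $\Theta(L/\varepsilon)$ to $O(d/\varepsilon)$ as the number of calls passes through $2^{\Theta(d)}$, at constant $\varepsilon$. Both proofs are in Appendix D.

**Gaps and Open Questions.** We have not optimized the exponent $22$. What is the exact tradeoff between examples and calls for decision stumps, and is the logarithmic loss in Theorem 3 necessary? Our lower bound does not cover learners that make $2^{O(d)}\mathrm{poly}(L)$ calls, and so it does not settle the growth in $L$ at constant VC dimension. Our attacker is also computationally unbounded. Can an efficient attacker force the same sample complexity?

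## 4 Access to a Perfect Attack Oracle

The general bound of Montasser (2026) uses $\mathrm{poly}(d^*)$ calls, which is exponential in $d$ for stumps. One might therefore suspect that the budget of calls alone causes the lower bound. The next theorem shows that the imperfection of the attacker is essential.

**Theorem 8.** *Given a perfect attacker, $\mathcal P_n^{[K]}$ can be learned to robust risk $\varepsilon$ with probability $3/4$, on every realizable problem, with $m=O(\log^2(2K)/\varepsilon)$ examples and $O(nm)$ calls.*

The learner works in $O(\log K)$ phases. In each phase it grows a prefix for every surviving feature, using one small batch of examples throughout. A perfect attacker has to keep answering on that batch, and its eventual silence certifies robustness. The proof is in Appendix D.

## 5 Discussion

The sample complexity of robust learning depends on how the perturbations are accessed. With explicit knowledge of $\mathcal U$, it is governed by the VC dimension. With a limited number of calls to an imperfect attack, it can be governed by the Littlestone dimension, although the examples are i.i.d. and the attack never changes.

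This gives a form of robust overfitting that no algorithm with that budget can avoid. When $T\ge m(L+1)$, cycling an online learner over the sample drives the attack's training error to zero, while on our problems its test error typically stays above $\varepsilon$. Since the theorem covers all learners, regularization, early stopping and bagging do not repair this.

Our attacker is designed for the proof, and we do not claim that practical attacks behave like it. The result does show that a general oracle-efficient guarantee at the VC rate needs an assumption on the attack beyond stationarity and a constant-factor approximation of the robust risk. It would be valuable to find such an assumption that gradient-based attacks satisfy.

## A The Code and the Tracing Lemma

Fix an $(n,\beta)$-trail and an integer $T\ge n$. Let $\mathcal W_0$ be the finite set of points that the trail can use, including $a_0$ and $b_0$. For a large constant $C_0$ divisible by $160$, set
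$$J=C_0T^{22},\quad k=\frac{J}{160T^2},\quad \eta=\frac{k}{16TJ}=\frac1{2560T^3},\quad M=\frac{9T^2}{\eta},\quad \Lambda=2nM,\quad B=6T\Lambda .$$
We assume $\beta\le1/M$ and $K\ge2J$. Both hold when the constant in Theorem 5 is large enough. Since $M=O(T^5)$ and $B=O(T^7)$,
$$\rho:=\exp\Big(-\frac{\eta^2J}{4B^2}\Big)\le\exp(-c_1C_0T^2) \tag{2}$$
for an absolute constant $c_1>0$.

**The code.** A *tag* is a set $R\subseteq[2n]$ with $1\le|R|\le n$. There are fewer than $4^n$ tags. Let $N_t=\{(t-1)M+1,\dots,tM\}$. For each feature $j\in[J]$, draw the following, all independently:

- a copy $(g_j,(a_{t,j},b_{t,j})_{t\le n})$ of the trail;
- a *lifetime* $\tau_j$, uniform on $\{0,\dots,\Lambda-1\}$;
- for each tag $R$, a *cut* $u_{R,j}$, uniform on $N_{|R|}$.

Feature $j$ is *live* for $R$ if $u_{R,j}\le\tau_j$. The *tests* $z_R^+,z_R^-\in\mathcal W_0^K$ have $j$-th coordinates $a_{|R|,j}$ and $b_{|R|,j}$, respectively, when $j$ is live for $R$. All their other coordinates equal $b_0$.

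For a predictor $f$ and $z\in\mathcal W_0^K$, let $\varphi_f(z)$ be the smaller of $k$ and the Hamming distance from $z$ to $\{z'\in\mathcal W_0^K:f(z')=-1\}$. Changing one coordinate changes $\varphi_f$ by at most $1$. We say that $f$ *withstands* $R$ if $\varphi_f(z_R^+)=k$ and $f(z_R^-)=-1$. In that case $\varphi_f(z_R^+)-\varphi_f(z_R^-)=k$.

**The weight of a feature.** Fix the code, a predictor $f$, and a stage $t\in[n]$. A *probe* $*$ is an additional stage-$t$ tag with fresh independent cuts $u_{*,j}$, uniform on $N_t$. Let $\chi_j=\mathbb 1[u_{*,j}\le\tau_j]$, and let $z_*^\pm$ be the probe's tests.

Let $\nu_j$ be the conditional law of $a_{t,j}$ given the first $t-1$ pairs of feature $j$. Draw $\xi_j\sim\nu_j$ independently. For $\gamma\in\mathcal W_0$, define $F_j^+(\gamma)=\mathbb E_\xi\,\varphi_f(z)$, where
$$z_i=\begin{cases}\gamma& i=j,\\ a_{t,i}& i<j\text{ and }\chi_i=1,\\ \xi_i& j<i\le J\text{ and }\chi_i=1,\\ b_0&\text{otherwise.}\end{cases}$$
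Define $F_j^-$ in the same way, with $b_{t,i}$ in place of $a_{t,i}$. Put
$$w_j=\big(F_j^+(a_{t,j})-\mathbb E F_j^+(\xi_j)\big)-\big(F_j^-(b_{t,j})-\mathbb E F_j^-(\xi_j)\big).$$
Each $F_j^\pm$ takes values in an interval of length $1$, so $|w_j|\le2$. Note that $w_j$ does not depend on $u_{*,j}$.

When we sum over the live features, each of the two brackets telescopes. Both sums start from the hybrid in which all live coordinates are drawn from $\xi$. Hence
$$\sum_j\chi_jw_j=\varphi_f(z_*^+)-\varphi_f(z_*^-).$$
Write $\mathbb E_*$ for expectation over the probe. Let $\bar w_j=\mathbb E_*w_j$ and $q_t(v)=\Pr_{u\sim N_t}[u\le v]$. Then
$$\Gamma_t(f):=\mathbb E_*\big[\varphi_f(z_*^+)-\varphi_f(z_*^-)\big]=\sum_jq_t(\tau_j)\bar w_j. \tag{3}$$

**Scores.** Let $Q_t(u)=\sum_{v=u}^{\Lambda-1}q_t(v)$, so that $Q_t(\Lambda)=0$. Define
$$\sigma_t(u,v)=Q_t(u)\big(\mathbb 1[v=u]-\mathbb 1[v=u-1]\big),\qquad \mathrm{Score}_t(f,R)=\sum_j\sigma_t(u_{R,j},\tau_j)\,\bar w_j .$$
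We say that $f$ *accuses* $R$ if $\mathrm{Score}_t(f,R)\ge k/(4T)=4\eta J$ for some $t\in[n]$. This depends only on $f$ and the code.

Part 3 of the next lemma is a discrete form of the integration by parts used in fingerprinting arguments.

**Lemma 9.** *Let $\tau$ be uniform on $\{0,\dots,\Lambda-1\}$, and let $\mu_{t,s}(v)=\mathbb E_{u\sim N_s}\sigma_t(u,v)$.*

1. *For every $u\in[nM]$, we have $|\sigma_t(u,\cdot)|\le\Lambda$ and $\mathbb E|\sigma_t(u,\tau)|\le2$.*
2. *For every $s\in[n]$, we have $\mathbb E|\mu_{t,s}(\tau)|\le3/M$.*
3. *Let $U\subseteq[nM]$ and $\alpha\in U$. Let $\alpha'$ be the next element of $U\cup\{\Lambda\}$. Then*
$$\sum_{v=\alpha}^{\alpha'-1}\Big(\sum_{u\in U}\sigma_t(u,v)-q_t(v)\Big)=0.$$

**Proof.** Part 1 holds because $0\le Q_t\le\Lambda$ and $\sigma_t(u,\cdot)$ is supported on two points.

For part 2, we have
$$M\mu_{t,s}(v)=Q_t(v)\mathbb 1[v\in N_s]-Q_t(v+1)\mathbb 1[v+1\in N_s].$$
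This equals $0$ or $q_t(v)$ except at two values of $v$, where its absolute value is at most $\Lambda$.

For part 3, the only nonzero $\sigma_t$ terms are $\sigma_t(\alpha,\alpha)=Q_t(\alpha)$ and, if $\alpha'<\Lambda$, $\sigma_t(\alpha',\alpha'-1)=-Q_t(\alpha')$. Their sum is $\sum_{v=\alpha}^{\alpha'-1}q_t(v)$. ∎

**Lemma 10 (Concentration).** *Let $\omega_1,\dots,\omega_J$ be independent, let $V_j$ be a function of $\omega_j$, and let $V=(V_1,\dots,V_J)$. Let $Y_j\in[-B,B]$ be a function of $(V,\omega_1,\dots,\omega_j)$. Suppose that*
$$\big|\mathbb E[Y_j\mid V,\omega_1,\dots,\omega_{j-1}]\big|\le e_j,$$
*where $e_j$ is a function of $V_j$ and $\mathbb E e_j\le\eta$. Then for every $\sigma$-field $\mathcal F$,*
$$\Pr\Big[\big|\mathbb E[\textstyle\sum_jY_j\mid\mathcal F]\big|>2\eta J\Big]\le2\rho .$$

**Proof.** We may assume $e_j\le B$. For $\lambda>0$, applying Hoeffding's lemma one index at a time gives
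$$\mathbb E\big[e^{\lambda\sum_j Y_j}\mid V\big]\le e^{\lambda\sum_j e_j+\lambda^2B^2J/2}.$$
The $e_j$ are independent and lie in $[0,B]$. A second application therefore gives $\mathbb E e^{\lambda\sum_j Y_j}\le e^{\lambda\eta J+\lambda^2B^2J}$. By Jensen's inequality, the same bound holds with $\mathbb E[\sum_j Y_j\mid\mathcal F]$ in place of the sum. Apply Markov's inequality with $\lambda=\eta/(2B^2)$, and repeat for $-Y_j$. ∎

**Lemma 11 (Tracing).** *Fix a set $\mathcal C$ of at most $T$ tags. Let the predictor $f$ be any fixed function of the tests $(z_R^\pm)_{R\in\mathcal C}$. With probability at least $1-7n4^n\rho$ over the code:*

*(a) every tag that $f$ accuses belongs to $\mathcal C$;*

*(b) if $f$ withstands a tag $R'\notin\mathcal C$, then $f$ accuses a tag of size at least $|R'|$.*

**Proof of (a).** Fix $t$ and $R\notin\mathcal C$. Let $\omega_j$ be the code data of feature $j$, and let $V_j$ be $\omega_j$ with $u_{R,j}$ removed. Then $f$ and all the $\bar w_j$ are functions of $V$.

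Apply Lemma 10 to $Y_j=\sigma_t(u_{R,j},\tau_j)\bar w_j$, with $e_j=2|\mu_{t,|R|}(\tau_j)|$. By Lemma 9, $\mathbb Ee_j\le6/M\le\eta$. So $\mathrm{Score}_t(f,R)\le2\eta J$ except with probability $2\rho$. A union bound over $t$ and $R$ proves (a), with failure probability at most $2n4^n\rho$.

**Proof of (b).** Fix $t$, and let $\mathcal C_t=\{R\in\mathcal C:|R|\ge t\}$. We first show that, except with probability $4\rho$,
$$\sum_{R\in\mathcal C_t}\mathrm{Score}_t(f,R)\ \ge\ \Gamma_t(f)-4\eta J. \tag{4}$$

*Step 1: what the predictor knows.* Let $\omega_j$ consist of the code data of feature $j$ and the probe's cut $u_{*,j}$. Call $j$ *exposed* if it is live for some $R\in\mathcal C_t$. Let $V_j$ contain:

- the cut $u_{R,j}$ and the bit $\mathbb 1[u_{R,j}\le\tau_j]$, for each $R\in\mathcal C\cup\{*\}$;
- all pairs of the trail of $j$ if $j$ is exposed, and its first $t-1$ pairs otherwise.

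Then $V$ determines the tests of the tags in $\mathcal C$, and hence $f$. It also determines every $\chi_i$ and $\nu_i$. So the functions $F_j^\pm$ are determined by $(V,\omega_1,\dots,\omega_{j-1})$.

Given this information, $\tau_j$ is uniform on an interval $\{\alpha,\dots,\alpha'-1\}$. Here $\alpha$ is the largest revealed cut that is at most $\tau_j$, or $0$ if there is none, and $\alpha'$ is the next revealed cut, or $\Lambda$. The trail of $j$ is conditionally independent of $\tau_j$, and has its conditional law given the revealed pairs. This is because exposure depends only on the lifetime and the cuts, which are independent of the trail.

*Step 2: the contribution of one feature.* Define
$$\zeta_j=\sum_{R\in\mathcal C_t\cup\{*\}}\sigma_t(u_{R,j},\tau_j)-q_t(\tau_j),\qquad Y_j=w_j\zeta_j .$$
By Lemma 9, $|Y_j|\le2((T+1)\Lambda+1)\le B$ and $\mathbb E|\zeta_j|\le2T+3$. To account for equal cuts, let
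$$\Delta_j=\sum_{\{R,R''\}}\mathbb 1[u_{R,j}=u_{R'',j}]\,|\sigma_t(u_{R,j},\tau_j)|,$$
where the sum is over unordered pairs of distinct members of $\mathcal C_t\cup\{*\}$. Two cuts coincide with probability at most $1/M$, so $\mathbb E\Delta_j\le T(T+1)/M$. We now bound the conditional mean of $Y_j$ given $(V,\omega_1,\dots,\omega_{j-1})$.

Suppose that $j$ is exposed. Then $w_j$ is determined by the conditioning. Let $U$ be the set of cuts of $\mathcal C_t\cup\{*\}$ in feature $j$. Exposure gives $\alpha>(t-1)M$, while every cut of a tag in $\mathcal C\setminus\mathcal C_t$ is at most $(t-1)M$. So $\alpha\in U$, and $\alpha'$ is the next element of $U\cup\{\Lambda\}$. By Lemma 9, $\sum_{u\in U}\sigma_t(u,\tau_j)-q_t(\tau_j)$ has conditional mean zero. It differs from $\zeta_j$ by at most $\Delta_j$. The conditional mean of $Y_j$ is therefore at most $2\mathbb E[\Delta_j\mid V_j]$ in absolute value.

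Suppose that $j$ is not exposed. Under the conditioning, $w_j$ is a function of $(a_{t,j},b_{t,j})$ and $\zeta_j$ is a function of $\tau_j$, so the two are independent. The law of $a_{t,j}$ is $\nu_j$, so the first bracket in $w_j$ has mean zero. The law of $b_{t,j}$ is within $\beta$ of $\nu_j$, so the second bracket has mean at most $\beta$ in absolute value. The conditional mean of $Y_j$ is therefore at most $\beta\,\mathbb E[|\zeta_j|\mid V_j]$ in absolute value.

In both cases we may take $e_j=\mathbb E[2\Delta_j+\beta|\zeta_j|\mid V_j]$, and
$$\mathbb Ee_j\le\frac{2T(T+1)+2T+3}{M}\le\frac{9T^2}{M}=\eta .$$

*Step 3: averaging over the probe.* Apply Lemma 10 with $\mathcal F$ generated by the code. Since $w_j$ does not depend on $u_{*,j}$, equation (3) gives
$$\mathbb E_*\sum_jY_j=\sum_{R\in\mathcal C_t}\mathrm{Score}_t(f,R)+\sum_j\mu_{t,t}(\tau_j)\bar w_j-\Gamma_t(f).$$
The left side is at least $-2\eta J$, except with probability $2\rho$. The middle sum on the right is at most $\sum_j2|\mu_{t,t}(\tau_j)|$. By Lemma 10 with $V_j=\omega_j$, this is at most $2\eta J$, except with probability $2\rho$. This proves (4).

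*Step 4: a new tag behaves like a probe.* Fix $R'\notin\mathcal C$ of size $t$, and condition on the whole code except the cuts of $R'$. This fixes $f$. The quantity $\varphi_f(z_{R'}^+)-\varphi_f(z_{R'}^-)$ has mean $\Gamma_t(f)$, and changing one cut changes it by at most $2$. By McDiarmid's inequality, it is at most $\Gamma_t(f)+k/4$, except with probability $e^{-k^2/(32J)}\le\rho$.

Assume that this holds for all $R'\notin\mathcal C$ and that (4) holds for all $t$. If $f$ withstands $R'\notin\mathcal C$ and $t=|R'|$, then $\Gamma_t(f)\ge3k/4$. Since $4\eta J\le k/4$, the scores in (4) sum to at least $k/2$. So some $R\in\mathcal C_t$ has score at least $k/(2T)$ and is accused.

The total failure probability for (a) and (b) is at most $(2n4^n+4n+4^n)\rho\le7n4^n\rho$. ∎

## B Proof of Theorem 5

We construct a random problem that does not depend on the learner. We show that the learner fails on it with probability at least $3/4$. The theorem then follows by averaging.

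**The target.** Draw the code. Call a feature $j\in[J]$ *immortal* if $\tau_j\ge nM$. An immortal feature is live for every tag. Choose $j^*$ uniformly among the immortal features, or set $j^*=1$ if there are none. Let $h^*(z)=g_{j^*}(z_{j^*})$.

**The distribution.** Independently of these choices, draw a uniformly random sequence of distinct strings $\mathrm{id}_1,\dots,\mathrm{id}_{2n}$ from $\{a_0,b_0\}^{K-J}\setminus\{b_0^{K-J}\}$. Set
$$x_{i,+1}=(a_0^J,\mathrm{id}_i),\qquad x_{i,-1}=(b_0^J,\mathrm{id}_i),\qquad x_0=b_0^K .$$
The distribution $\mathcal D$ gives mass $\varepsilon/n$ to each of the $4n$ examples $(x_{i,y},y)$, and mass $1-4\varepsilon$ to $(x_0,-1)$. Let $\mathcal U(x_{i,y})=\{z:h^*(z)=y\}$, and let $\mathcal U(x)=\{x\}$ for all other $x$. Then $x\in\mathcal U(x)$ for all $x$, and $\mathrm R_{\mathcal U}(h^*)=0$.

**The attacker.** Break all ties by a fixed rule. Let $R(f)$ be a largest tag accused by $f$, or $\emptyset$ if there is none.

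If $\varphi_f(z_R^+)<k$, let $\mathrm{Ans}(f,R,+1)$ be a point of $\mathcal W_0^K$ nearest to $z_R^+$ that $f$ labels $-1$. Otherwise let it be $z_R^+$. Let $\mathrm{Ans}(f,R,-1)=z_R^-$. These answers have three properties:

- $\mathrm{Ans}(f,R,y)$ is determined by $f$, $y$ and the tests of $R$.
- It differs from the corresponding test in fewer than $k$ coordinates.
- If $f$ does not withstand $R$, then $f(\mathrm{Ans}(f,R,y))\ne y$ for at least one $y$.

> **The attacker $\mathbb A_0$, on input $f$ and $(x,y)$.**
> 1. If $|R(f)|=n$, or if there is no $i\notin R(f)$ with $x=x_{i,y}$, return $x$.
> 2. For that $i$, let $z=\mathrm{Ans}(f,R(f)\cup\{i\},y)$.
> 3. Return $z$ if $h^*(z)=y$, and return $x$ otherwise.

The final attacker $\mathbb A$ agrees with $\mathbb A_0$ on every $f$ with $\mathrm{err}_{\mathbb A_0}(f)\ge\mathrm R_{\mathcal U}(f)/4$. On all other predictors, it agrees with a fixed perfect attacker. Thus $\mathbb A$ is deterministic, stateless and $4$-approximate, and its outputs lie in $\mathcal U(x)$.

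**The ideal run.** We may assume that the learner makes exactly $T$ calls, whatever answers it receives. Let $I\subseteq[2n]$ be the set of identities that appear in $S$.

In the *ideal run*, calls are answered by $\mathbb A_0$ with two changes. Step 1 also returns $x$ when $i\notin I$, and Step 3 always returns $z$. This run is a function of the code, the sample and the learner's coins. It uses neither $j^*$ nor the strings $\mathrm{id}_i$ for $i\notin I$.

Let $f_1,\dots,f_T$ be the predictors queried in the ideal run, and let $f_{T+1}$ be its output. Let $\mathcal C^{(l)}$ be the set of tags used to answer calls $1,\dots,l-1$. We consider four events.

*(E1) $|I|<n$.* We have $\mathbb E|I|\le4\varepsilon m\le n/10$, so this fails with probability at most $1/10$.

*(E2) For every $l\le T+1$, conclusions (a) and (b) of Lemma 11 hold for $f_l$ and $\mathcal C^{(l)}$.* The sets $\mathcal C^{(l)}$ depend on the code, so we take a union bound over all possible histories.

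Condition on the sample and the coins, which are independent of the code. A *script* is a sequence of at most $T$ symbols, each a tag or a blank. Given a script, answer the learner's successive calls $(f,(x,y))$ with $\mathrm{Ans}(f,R,y)$ when the current symbol is $R$, and with $x$ when it is blank. The next predictor that the learner produces is then a fixed function of the tests of the tags in the script. So Lemma 11 applies to it.

There are at most $2\cdot4^{nT}$ scripts, and every initial part of the ideal run follows one of them. Hence (E2) fails with probability at most $14n4^{n(T+1)}\rho$. By (2) and $n\le T$, this is at most $1/100$ when $C_0$ is large.

*(E3) No call of the ideal run uses an instance $x_{i,\pm1}$ with $i\notin I$.* Given the code, the sample, $I$ and the coins, each unseen string $\mathrm{id}_i$ is uniform on at least $2^J-2n$ values. So (E3) fails with probability at most $2nT/(2^J-2n)\le1/100$.

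*(E4) At least $J/4$ features are immortal. Moreover, for every $l\le T+1$ and every $i\notin R(f_l)$ such that $R=R(f_l)\cup\{i\}$ is a tag, the point $\mathrm{Ans}(f_l,R,+1)$ agrees with $z_R^+$ in coordinate $j^*$.*

Features are immortal independently with probability $1/2$, so the first condition fails with probability at most $e^{-J/8}\le1/100$. Given the code, the sample and the coins, the answers in question change at most $(T+1)\cdot2n\cdot k\le4T^2k$ coordinates in total, and $j^*$ is uniform among the immortal features. So when the first condition holds, the second fails with probability at most $16T^2k/J=1/10$.

All four events hold together with probability at least $0.77$. Assume from now on that they do.

**Every predictor of the ideal run has large error.** We claim that every tag used in the ideal run is a subset of $I$. By (E2), $R(f_l)$ is empty or belongs to $\mathcal C^{(l)}$. Any tag used at call $l$ has the form $R(f_l)\cup\{i\}$ with $i\in I$. The claim follows by induction. In particular $R(f_l)\subseteq I$, and so $|R(f_l)|<n$, for all $l\le T+1$.

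Fix $l$ and $i\notin I$, and let $R'=R(f_l)\cup\{i\}$. This is a tag outside $\mathcal C^{(l)}$. By the maximality of $R(f_l)$, the predictor $f_l$ accuses no tag of size at least $|R'|$. So by (E2), $f_l$ does not withstand $R'$.

It follows that $f_l$ misclassifies $\mathrm{Ans}(f_l,R',y)$ for some label $y$. By (E4), coordinate $j^*$ of this point is $a_{|R'|,j^*}$ if $y=+1$, and $b_{|R'|,j^*}$ if $y=-1$. So $h^*$ gives it the label $y$, and $\mathbb A_0$ returns it on $(x_{i,y},y)$.

At least $n+1$ identities lie outside $I$. Writing $\theta_l=(1-4\varepsilon)\mathbb 1[f_l(x_0)=+1]$, we obtain
$$\mathrm{err}_{\mathbb A_0}(f_l)\ \ge\ (n+1)\frac\varepsilon n+\theta_l\ >\ \varepsilon+\theta_l\ \ge\ \frac{4\varepsilon+\theta_l}{4}\ \ge\ \frac{\mathrm R_{\mathcal U}(f_l)}4 . \tag{5}$$

**The real run equals the ideal run.** By (5), $\mathbb A$ agrees with $\mathbb A_0$ on each $f_l$. By (E3) and (E4), $\mathbb A_0$ gives the ideal answer to every call of the ideal run. By induction on the calls, the two runs coincide. So $\hat f=f_{T+1}$, and (5) gives $\mathrm{err}_{\mathbb A}(\hat f)>\varepsilon$. ∎

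## C Proofs of Theorems 1 and 3

**Proof of Theorem 1.** The class $\mathcal P_n$ has an $(n,0)$-trail. Let $a_0$ be the empty string and $b_0=\bot$. Draw $s$ uniformly from $\{0,1\}^n$ and let $g=g_s$. Let $a_t$ be the prefix of $s$ of length $t$, and let $b_t$ be $a_t$ with its last bit flipped. Given the earlier pairs, $a_t$ and $b_t$ are each uniform on the two extensions of $a_{t-1}$.

Take $n=\lceil L/2\rceil$ and $K=\lceil CT^{22}\rceil$, with $C$ from Theorem 5, and let $\mathcal H=\mathcal P_n^{[K]}$. By (1), $\mathrm{vc}(\mathcal H)=O(\log T)$. Since $T\ge2$, we have $\log_2K=O(\log_2T)=O(cL)$. This is at most $\lfloor L/2\rfloor$ when $c$ is small, so $\mathrm{lit}(\mathcal H)\le L$. Finally, $n\le T$ and $L/(80\varepsilon)\le n/(40\varepsilon)$, so Theorem 5 applies. ∎

**Proof of Theorem 3.** Let $\beta$ be the largest value that Theorem 5 allows. Set
$$\ell=\lceil\log_2(2+1/\beta)\rceil=O(\log T),\qquad n=\Big\lfloor\frac{\mathrm{lit}(\mathcal G)-2}{\ell}\Big\rfloor .$$
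We may assume $n\ge1$. It suffices to construct an $(n,\beta)$-trail from a Littlestone tree of depth $2+n\ell$.

Leave the root by its $+1$ edge and the next node by its $-1$ edge. Let $a_0$ and $b_0$ be the instances at these two nodes. Then descend $\ell$ levels at a time.

At step $t$, list the instances at the $2^\ell-1$ nodes of the current depth-$\ell$ subtree in in-order, as $p_1,\dots,p_{2^\ell-1}$. Number the exits of this subtree $0,\dots,2^\ell-1$ from left to right. For $1\le r\le2^\ell-2$, the path to exit $r$ leaves the node of $p_r$ by its $+1$ edge and the node of $p_{r+1}$ by its $-1$ edge. Choose $r$ uniformly in this range, follow that path, and put $(a_t,b_t)=(p_r,p_{r+1})$.

Given the earlier exits, the laws of $a_t$ and $b_t$ are within total variation distance $1/(2^\ell-2)\le\beta$. By averaging, the same holds given only the earlier pairs. Let $g$ be a hypothesis realizing the whole path, and apply Theorem 5. ∎

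## D Proofs of the Upper Bounds

We use a standard validation step. Suppose that a list of $r$ predictors contains one with $\mathrm{err}_{\mathbb A}\le\varepsilon/4$. Attack each of them on $O(\log(2r/\delta)/\varepsilon)$ fresh examples, and select one with the fewest successful attacks. By the multiplicative Chernoff bound, the selected predictor has error at most $\varepsilon$ with probability at least $1-\delta/2$.

**Proof of Theorem 6.** Run the online learner of Section 2 for $m_1$ rounds. In each round, attack its current predictor on a fresh example and give it the resulting labeled point. These points are almost surely labeled by $h^*$. So there are at most $L$ mistakes and at most $L+1$ distinct predictors.

Whenever the current predictor has error above $\varepsilon/4$, the round is a mistake with conditional probability above $\varepsilon/4$. The probability that all the predictors have error above $\varepsilon/4$ is therefore at most $\Pr[\mathrm{Bin}(m_1,\varepsilon/4)\le L]$. This is at most $\delta/2$ for $m_1=O((L+\log(1/\delta))/\varepsilon)$. Finish with validation. ∎

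In the remaining proofs, the target is $h^*(z)=g_{s^*}(z_{j^*})$.

**Proof of Theorem 7.** Let $f_{j,\pi}(z)=+1$ exactly when $z_j\preceq\pi$. Draw $m_1=\lceil(4/\varepsilon)\ln(2(n+1)/\delta)\rceil$ examples. For each feature $j$, start with $\pi$ empty and repeat the following.

1. Attack $f_{j,\pi}$ on all $m_1$ examples. If no attack succeeds, add $f_{j,\pi}$ to a list and stop.
2. If some successful attack on a positive example returns a point $z$ such that $z_j$ properly extends $\pi$, set $\pi=z_j$. Otherwise discard $j$ and stop.

Each feature uses at most $(n+1)m_1$ calls.

For $j=j^*$, we always have $\pi\preceq s^*$. Every successful attack is then on a positive example and extends $\pi$. So this run adds to the list one of the $n+1$ fixed predictors $f_{j^*,\pi}$ with $\pi\preceq s^*$. The probability that one of these has error above $\varepsilon/4$ and survives all $m_1$ attacks is at most $(n+1)e^{-\varepsilon m_1/4}\le\delta/2$. The list has at most $K$ members. Finish with validation. ∎

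**Proof of Theorem 8.** Let $P=1+\lceil48\ln K\rceil$ and $r=\lceil24P/\varepsilon\rceil$. The learner keeps a set $A$ of features, initially $[K]$. Given strings $(\pi_j)_{j\in A}$, let $\mathrm{vote}(z)$ be the fraction of $j\in A$ with $z_j\preceq\pi_j$. Each phase runs as follows.

1. Draw $r$ fresh examples and sort them in a fixed order. Set every $\pi_j$ to the empty string.
2. On the positive examples, attack the predictor that outputs $+1$ exactly when $\mathrm{vote}\ge23/24$. If no attack succeeds, go to Step 4.
3. Let $z$ be the first successful perturbation. More than $|A|/24$ features have $z_j\not\preceq\pi_j$. Call such a feature *extendable* if $z_j$ extends $\pi_j$, and *refuted* otherwise. If at least $|A|/48$ features are refuted, delete them and end the phase. Otherwise set $\pi_j=z_j$ for every extendable $j$, and return to Step 2.
4. Let $f$ output $+1$ exactly when $\mathrm{vote}\ge1/2$. Attack $f$ on the negative examples among $r$ further fresh examples. If an attack succeeds with a point $z$, delete the features with $z_j\preceq\pi_j$ and end the phase. Otherwise output $f$.

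*Sample and oracle complexity.* We always have $\pi_{j^*}\preceq s^*$, so $j^*$ is never deleted. Every phase but the last deletes at least a $1/48$ fraction of $A$, so there are at most $P$ phases. Each return to Step 2 lengthens more than $|A|/48$ strings, so a phase has at most $48n$ returns. The learner thus uses at most $2Pr$ examples and $O(nPr)$ calls.

*Error on positive examples.* Fix $A$ and $r+1$ examples. For each $i$, run Steps 1–3 on the examples other than the $i$-th, and let $\pi^{(i)}_j$ and $\mathrm{vote}_i$ be the results. Call $i$ *bad* if this run reaches Step 4, $y_i=+1$, and some $z^i\in\mathcal U(x_i)$ has $\mathrm{vote}_i(z^i)<1/2$. We claim that at most two indices are bad.

Suppose that $1,2,3$ are bad. The attacker is perfect, so $\mathrm{vote}_i(z^{i'})\ge23/24$ for distinct $i,i'\in\{1,2,3\}$. Hence at least $3/4$ of the features in $A$ satisfy all six relations $z^{i'}_j\preceq\pi^{(i)}_j$.

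For such a feature, any two of $z^1_j,z^2_j,z^3_j$ are prefixes of a common string, so the three form a chain. If $z^{i'}_j$ is the longest, then $z^i_j\preceq z^{i'}_j\preceq\pi^{(i)}_j$ for both $i\ne i'$. So this feature has $z^i_j\not\preceq\pi_j^{(i)}$ for at most one $i$. Therefore
$$\sum_{i=1}^3\big(1-\mathrm{vote}_i(z^i)\big)\le\frac34+3\cdot\frac14=\frac32 .$$
But each term exceeds $1/2$, which is a contradiction.

Let $\mathrm R^+(f)$ and $\mathrm R^-(f)$ be the contributions of positive and negative examples to $\mathrm R_{\mathcal U}(f)$. By the claim and exchangeability, in each phase
$$\mathbb E\big[\mathrm R^+(f)\,\mathbb 1[\text{Step 4 is reached}]\big]\le\frac2{r+1}.$$
So the phase outputs a predictor with $\mathrm R^+(f)>\varepsilon/2$ with probability at most $4/(\varepsilon r)$.

*Error on negative examples.* A predictor with $\mathrm R^-(f)>\varepsilon/2$ survives Step 4 with probability at most $e^{-\varepsilon r/2}\le2/(\varepsilon r)$.

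Summing over the phases, the output has robust risk above $\varepsilon$ with probability at most $6P/(\varepsilon r)\le1/4$. ∎
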